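# How Much Can a Schedule Save? A One-Fifth Law for the Euler Risk of Flow Matching with Smoothed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** SharpEuler selects a timestep schedule by minimizing an Euler risk built from the mean acceleration of the sampling trajectories. We determine how much this can save over uniform steps. We consider exact flow matching from standard Gaussian noise in $\mathbb R^d$. The target is a compactly supported law with second moment at most $d$, smoothed by Gaussian noise of standard deviation $\delta\le1$. No schedule lowers the risk by more than a factor $O(d^{1/5}/\delta)$, or below order $\delta\sqrt d$, even if it is chosen with full knowledge of each trajectory. For large $d$, the population square-root schedule attains both limits on a suitable target. For fixed $\delta$, there are other targets on which every shared schedule gains only a constant, while per-trajectory schedules gain order $d^{1/5}$. This is the worst-case price of offline calibration. More generally, we find all possible growth exponents of the uniform, shared and per-trajectory risks. The results concern accumulated local error, not the error of the terminal distribution.

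## 1 Introduction

A flow matching model produces a sample by solving an ODE from noise to data [2, 3]. Each Euler step costs one network evaluation, so the placement of the steps matters. Schedules are now optimized for a given model [4], and even for a given sample [5].

Gupta, Lim, Yu and Erichson [1] give a simple rule, SharpEuler. It averages the trajectory acceleration offline and uses the square root of this profile as a timestep density. That density minimizes the *Euler risk*, the leading coefficient of the accumulated local error. The minimal risk is also the main term of their Wasserstein guarantee. They observe that it never exceeds the risk of uniform steps, but they do not bound the size of the saving.

> *How much Euler risk can a schedule remove, and how much of that saving is lost by using one schedule for all samples?*

For arbitrary ODEs both quantities are unbounded, since all the acceleration can occur in an instant. Flow matching fields are posterior means under Gaussian noise, and this limits what their trajectories can do. For the exact fields of the smoothed targets defined in Section 2, the dimension enters both answers as $d^{1/5}$. App. A discusses related work.

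**Contributions.** For this class of fields we prove the following.

- **A limit for every target.** No allocation of steps improves the Euler risk by more than $O(d^{1/5}/\delta)$. The bound holds at every finite budget and allows the grid and its size to depend on the sample (Theorem 1).
- **Matching examples.** In high dimension, population SharpEuler attains this gain on one target. For fixed $\delta$, it loses a factor of order $d^{1/5}$ to per-trajectory scheduling on another (Theorem 2 and Corollary 3).
- **A complete trade-off.** For fixed $\delta$, the two lower bounds of Theorem 1 and the trivial ordering of the risks are the only constraints on their growth exponents (Theorem 2).

## 2 Background and Problem Setup

For $0<\delta\le1$, let $\mathcal P(d,\delta)$ be the set of laws
$$
\mu=\nu*\mathcal N(0,\delta^2I_d),\qquad \nu\text{ compactly supported},\qquad \int\|x\|^2\,d\nu\le d .
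$$
No constant below depends on the radius of the support or on a Lipschitz constant. For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$, the exact velocity field is
$$
u(x,t)=\mathbb E[X-Z\mid tX+(1-t)Z=x].
$$
It is smooth on $\mathbb R^d\times[0,1]$ and Lipschitz in $x$. Let $\dot x=u(x,t)$ with $x(0)\sim\mathcal N(0,I_d)$. Then $x(t)$ has the law of $tX+(1-t)Z$. The sharpness profile is $\bar a(t)=\mathbb E\|\ddot x(t)\|$.

The Euler risk of a timestep density $\rho>0$ with $\int_0^1\rho=1$ is $\mathbb E\int_0^1\|\ddot x\|/\rho\,dt$. We compare the uniform density, the infimum over deterministic densities, and the infimum over densities depending on $x(0)$. By Cauchy–Schwarz, these risks are
$$
\mathcal J_{\rm unif}=\int_0^1\bar a\,dt\ \ \ge\ \
\mathcal J_{\rm off}=\Big(\int_0^1\sqrt{\bar a}\,dt\Big)^2\ \ \ge\ \
\mathcal J_{\rm on}=\mathbb E\Big(\int_0^1\|\ddot x\|^{1/2}dt\Big)^2 .
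$$
Here $\mathcal J_{\rm off}$ is the risk of population SharpEuler with exponent $1/2$. The oracle term $\mathcal J(w^\star)$ of [1] is a minimum over piecewise constant densities, so it is at least $\mathcal J_{\rm off}$.

For a finite grid $\mathcal T=\{0=t_0<\dots<t_{|\mathcal T|}=1\}$, which may depend on $x(0)$, put
$$
\mathcal R(\mathcal T)=\mathbb E\sum_i\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\,\|\ddot x(t)\|\,dt .
$$
This is the Taylor remainder bound on the sum of the local truncation errors. The uniform grid with $B$ steps has $\mathcal R\le\mathcal J_{\rm unif}/B$.

**Problem setup.** Determine how far apart $\mathcal J_{\rm unif}$, $\mathcal J_{\rm off}$ and $\mathcal J_{\rm on}$ can be on $\mathcal P(d,\delta)$. We write $c,C$ for positive constants that may change from line to line, and $\lesssim,\asymp$ for comparisons up to such constants.

## 3 The One-Fifth Law

### 3.1 A limit for all schedules

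**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $0<\delta\le1$ and $\mu\in\mathcal P(d,\delta)$. Let $J=\mathcal J_{\rm on}$, or let $J=B\,\mathcal R(\mathcal T)$ for any sample-dependent grid with $\mathbb E|\mathcal T|\le B$. Then*
$$
J\ \ge\ c\,\delta\,\max\Big\{\sqrt d,\ \frac{\mathcal J_{\rm unif}^5}{d^3}\Big\}\ \ge\ \frac{c\,\delta}{d^{1/5}}\,\mathcal J_{\rm unif}. \tag{1}
$$

In particular, a uniform grid with $O(Bd^{1/5}/\delta)$ steps has no more risk than any adaptive grid with $B$ steps on average.

### 3.2 Targets that attain the limit

**Theorem 2.**

*(a) Fix $\delta\in(0,1]$. There are targets $\mu_d\in\mathcal P(d,\delta)$ with*
$$
\mathcal J_{\rm on}\asymp d^{\alpha_{\rm on}},\qquad \mathcal J_{\rm off}\asymp d^{\alpha_{\rm off}},\qquad \mathcal J_{\rm unif}\asymp d^{\alpha_{\rm unif}}\qquad(d\to\infty)
$$
*if and only if*
$$
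\tfrac12\le\alpha_{\rm on}\le\alpha_{\rm off}\le\alpha_{\rm unif}\le\tfrac15(\alpha_{\rm on}+3). \tag{2}
$$
*The implied constants may depend on $\delta$ and on the exponents.*

*(b) There are absolute constants $c,C,d_0$ such that, for all $d\ge d_0$ and $\delta\in(0,1]$, some $\mu\in\mathcal P(d,\delta)$ has $\mathcal J_{\rm unif}\ge c\,d^{7/10}$ and $\mathcal J_{\rm off}\le C\delta\sqrt d$.*

Three cases of (a) are shown below.

| Target | $\mathcal J_{\rm unif}$ | $\mathcal J_{\rm off}$ | $\mathcal J_{\rm on}$ |
|---|---|---|---|
| Isotropic Gaussian | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| One sharp time window | $d^{7/10}$ | $d^{1/2}$ | $d^{1/2}$ |
| A sample-dependent window | $d^{7/10}$ | $d^{7/10}$ | $d^{1/2}$ |

The two theorems immediately give the worst-case ratios.

**Corollary 3.** *As $d\to\infty$,*
$$
\sup_{\mathcal P(d,\delta)}\frac{\mathcal J_{\rm unif}}{\mathcal J_{\rm off}}\asymp\frac{d^{1/5}}{\delta}\quad\text{uniformly in }\delta\in(0,1],\qquad
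\sup_{\mathcal P(d,\delta)}\frac{\mathcal J_{\rm off}}{\mathcal J_{\rm on}}\asymp d^{1/5}\quad\text{for fixed }\delta .
$$
*For every target in $\mathcal P(d,\delta)$, the product of the two ratios is $O(d^{1/5}/\delta)$.*

Calibration and per-sample adaptation therefore draw on the same limited gain. By Theorem 2(a), its exponent $1/5$ can be divided between them in any proportion.

## 4 Why One Fifth: Three Principles

We use the noise level $\sigma=(1-t)/t$ and the rescaled state $y(\sigma)=x(t)/t$. For $X$ with a given law and $Y=X+\sigma Z$, define
$$
v=\mathbb E[Z\mid Y],\quad \xi=Z-v,\quad K=\operatorname{Cov}(Z\mid Y),\quad Q=Z\cdot\xi,\quad A=\mathbb E[\xi Q\mid Y].
$$
We view $v,K,A$ as functions of $(y,\sigma)$ and add the law as a subscript when needed. Lemma 7 below shows that the flow satisfies
$$
y'=v_\mu,\qquad \sigma y''=A_\mu .
$$
The change of variables gives
$$
\ddot x=(1+\sigma)^3y'',\qquad |dt|=(1+\sigma)^{-2}d\sigma. \tag{3}
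$$
All proofs are in App. B.

### 4.1 Braking principle: some acceleration is spread out

> *Principle I: Trajectories must lose speed, and they cannot lose it abruptly.*

Smoothing forces $\mathbb E\|y'\|^2$ to fall by order $d$ during sampling. The rate of this fall is controlled by the posterior variance of $\|Z\|^2$, whose moments can be bounded independently of the target.

**Proposition 4.** *For $\mu\in\mathcal P(d,\delta)$ there is a function $g(t)\ge0$, depending on $x(0)$, such that*
$$
g\le6\sqrt d\,\|\ddot x\|,\qquad \mathbb E\int_0^1g\,dt\ge\frac d{12},\qquad \mathbb E\int_0^1g^2\,dt\le\frac{270\,d^2}{\delta}.
$$

### 4.2 Moment principle: short windows hold little acceleration

> *Principle II: The time-integrated $4/3$-moment of the acceleration is at most linear in the dimension.*

**Proposition 5.** *Let $\nu$ be compactly supported in $\mathbb R^d$, with second moment $m_2$. For every $s>0$,*
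$$
\int_s^{2s}\mathbb E\|A_\nu(Y,r)\|^{4/3}\,\frac{dr}r\le8\min\{d,\ m_2/s^2\}, \tag{4}
$$
*where $Y=X+rZ$ and $X\sim\nu$. For $\mu\in\mathcal P(d,\delta)$,*
$$
\mathbb E\int_0^1\|\ddot x\|^{4/3}dt\le C\,d\,\delta^{-1/3}. \tag{5}
$$

The two principles suggest the exponent. Take $\delta=1$. A window of length $\omega$ contributes at most order $\omega^{1/4}d^{3/4}$ to the uniform risk. Devoting half the steps to it multiplies this contribution by about $\omega$. The result meets the unavoidable cost $\sqrt d$ at $\omega=d^{-1/5}$.

### 4.3 Coding principle: sharp turns can be placed at chosen times

> *Principle III: A random code produces a sharp turn near one noise level and little acceleration elsewhere.*

**Proposition 6.** *There is an absolute constant $r_*\ge2e^{10}$ with the following property. For all large $k$, there is a finite set $\mathcal C$ in the ball of radius $\sqrt{2k}$ in $\mathbb R^k$ whose uniform law satisfies, with $\kappa=k^{-1/3}$,*
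$$
\mathbb E\|A(Y,r)\|^2\le Ck\,r^{-3}\qquad\text{if }r\ge1\text{ and }|\log(r/r_*)|\ge\kappa, \tag{6}
$$
$$
\int_{|\log(r/r_*)|\le\kappa}\mathbb P\big(\|A(Y,r)\|\ge ck^{3/2}\big)\,\frac{dr}r\ge\frac ck. \tag{7}
$$

The extremal target is a product of about $d^{2/5}$ slightly rescaled codes of dimension $k\asymp d^{3/5}$. Each code contributes acceleration $k^{3/2}\asymp d^{9/10}$ for an expected time of order $1/k$. Together they fill a window of length $d^{-1/5}$. A mixture of $d^{1/5}$ such targets with disjoint windows spreads the mean profile over time, while a typical trajectory still sees only one window.

## 5 Conclusion

For exact flow matching with a fixed amount of Gaussian smoothing, the largest reduction in Euler risk available from step placement is of order $d^{1/5}$. The square-root schedule can achieve all of it. It can also miss all of it, because averaging over trajectories hides when each one turns. The corresponding ratios for the terminal sampling error are not determined here.

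# Appendix

App. A compares the results with earlier work. App. B proves the three propositions and then the two theorems.

## A Related Work

**Gains from scheduling.** The Euler risk and its square-root minimizer are taken from [1]. For a stochastic Euler scheme, Wainwright [6] makes the analogous comparison between the integral of a profile and the squared integral of its square root. He obtains logarithmic-to-constant separations for Gaussian mixtures. Obzherin and Khrulkov [7] refine the allocation signal and show, for general velocity fields, that acceleration can be invisible to the marginals. Yuan et al. [5] report empirical gains from sample-dependent grids.

**Regularity of trajectories.** The closest estimates are due to Gao and Jiao [8]. They prove that the worst root mean square acceleration at a fixed noise level is of order $d^{5/4}/\sigma$. They also construct codes whose trajectories spend an expected time of order $1/d$ in a region of strong posterior competition. Estimate (7) is a version of that phenomenon. Lemma 7 combines the second-order Stein identity [11] with the formula for the derivative of the denoising error used in [12].

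**Random codes.** The abrupt transition of a random code is known in estimation [13] and in diffusion models [14]. Xun and Price [9] use its narrow window for query lower bounds with inexact scores, and [10] mixes codebooks of different sizes. Our choice of code uses the classical soft-covering [15] and threshold-decoding [16] arguments.

**Positioning.** The worst-case size of the acceleration does not determine the value of scheduling. One also needs a lower bound valid for every target and every adaptive grid, and examples that meet it while being expensive for uniform steps. To our knowledge, Theorem 1, the ratios in Corollary 3 and the characterization (2) are new.

**Limitations.** We treat exact fields and population profiles. Local errors may cancel or be amplified, so Theorem 1 is not a lower bound on terminal Wasserstein error. The examples are asymptotic, and their constants are far from practical. We do not determine how the worst ratio $\mathcal J_{\rm off}/\mathcal J_{\rm on}$ depends on $\delta$ as $\delta\to0$.

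## B Theoretical Results and Proofs

### B.1 Posterior identities

Write $V=\operatorname{Var}(Q\mid Y)$ and $H(\sigma)=\mathbb E\operatorname{tr}K$. Conditional Cauchy–Schwarz gives
$$
\|A\|^2\le\|K\|_{\rm op}V. \tag{8}
$$
Every law below is compactly supported, or a Gaussian smoothing of such a law. This justifies differentiation under the integral and integration by parts.

**Lemma 7.** *The rescaled flow solves $y'=v$. Along its solutions, for bounded $f$,*
$$
\sigma\frac{dv}{d\sigma}=A,\qquad \sigma\frac d{d\sigma}\mathbb E[f(X)\mid Y]=\operatorname{Cov}(f(X),Q\mid Y). \tag{9}
$$
*Moreover,*
$$
\mathbb EV=H+\mathbb E\operatorname{tr}K^2=\frac{(\sigma^4H)'}{2\sigma^3}. \tag{10}
$$

*Proof.* We have $u=y-(1+\sigma)v$ and $\dot x=y-(1+\sigma)y'$, so $y'=v$. The unnormalized posterior weight of a point $x$ is $e^{-\|z\|^2/2}$, where $z=(y-x)/\sigma$. Along the flow, $\sigma z'=-\xi$, so the logarithm of this weight has derivative $Q/\sigma$. Since $\mathbb E[\xi\mid Y]=0$, both formulas in (9) follow.

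Differentiating in $y$ instead gives $\sigma\nabla v=I-K$. Hence, for fixed $X$, the map $Z\mapsto\xi$ has Jacobian $K$. Gaussian integration by parts gives
$$
\mathbb E[(Q-\operatorname{tr}K)G]=\mathbb E[\xi\cdot\nabla_ZG]
$$
for smooth $G$ of polynomial growth. Applied twice, it gives
$$
\mathbb E(Q-\operatorname{tr}K)^2=\mathbb E\|\xi\|^2+\mathbb E\operatorname{tr}K^2 .
$$
As $\mathbb E[Q\mid Y]=\operatorname{tr}K$, this is the first equality in (10). Taking $G=\xi\cdot v$ yields
$$
\mathbb E[A\cdot v]=\mathbb E[\xi\cdot Kv+\xi\cdot(I-K)\xi]=H-\mathbb E\operatorname{tr}K^2 .
$$
Finally $H=d-\mathbb E\|v\|^2$, so $\sigma H'=-2\mathbb E[A\cdot v]$ by (9). This gives the second equality. ∎

Put $r=\sqrt{\sigma^2+\delta^2}$. The law of $\mu$ at noise level $\sigma$ equals that of $\nu$ at level $r$. Since $v$ is minus the noise level times the score, $v_\mu(y,\sigma)=(\sigma/r)\,v_\nu(y,r)$. Thus $dy/dr=v_\nu$, and
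$$
y''(\sigma)=r^{-3}\big(\sigma^2A_\nu(y,r)+\delta^2v_\nu(y,r)\big). \tag{11}
$$

### B.2 Principle I: proof of Proposition 4

Work with the law $\mu$, and let $W=\operatorname{Var}(\|Z\|^2\mid Y)$. Since $v\cdot Z=\|Z\|^2-Q$,
$$
\frac\sigma2\,\frac{d\|v\|^2}{d\sigma}=A\cdot v=\operatorname{Cov}(\|Z\|^2,Q\mid Y)-V\le\sqrt{WV}-V\le\frac W4. \tag{12}
$$
By Jensen's inequality, $\mathbb EW^2\le\mathbb E(\|Z\|^2-d)^4=12d^2+48d\le60d^2$.

At $\sigma=\delta$ we have $\mathbb E\|v_\mu\|^2=\frac12\mathbb E\|v_\nu\|^2\le d/2$. At $\sigma=2$ we have $\mathbb E[v\cdot Y]=2d$ and $\mathbb E\|Y\|^2\le6d$, so $\mathbb E\|v\|^2\ge2d/3$.

Let $F=\min\{\|v\|^2,9d\}$ along the trajectory. The truncation lowers the mean by at most $\mathbb E\|Z\|^4/(36d)\le d/12$. Therefore
$$
\mathbb EF|_{\sigma=2}-\mathbb EF|_{\sigma=\delta}\ge d/12 .
$$

Define $g=(-dF/dt)_+$ at points of $[\frac13,\frac1{1+\delta}]$ where the derivative exists, and $g=0$ elsewhere. Then $\mathbb E\int g\ge d/12$. Where $g>0$ we have $\|v\|\le3\sqrt d$, so (3) gives
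$$
g\le6\sqrt d\,\|y''\|/t^2\le6\sqrt d\,\|\ddot x\| .
$$
By (12), also $g\le W/(2t(1-t))\le3W/(2(1-t))$. Hence
$$
\mathbb E\int g^2\,dt\le\frac94\cdot60d^2\cdot\frac{1+\delta}\delta\le\frac{270d^2}{\delta}.\qquad∎
$$

### B.3 Principle II: proof of Proposition 5

By (8) and the arithmetic–geometric mean inequality, $\|A\|^{4/3}\le\frac13\operatorname{tr}K^2+\frac23V$. By (10), $\mathbb E\|A\|^{4/3}\le\mathbb EV$ and $(r^4H)'\ge0$. The left side of (4) is therefore at most
$$
\int_s^{2s}\frac{(r^4H)'}{2r^4}\,dr\le8H(2s).
$$
Now $H\le d$, and $H(r)=r^{-2}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y)\le m_2/r^2$. This proves (4).

For (5), use (3), (11), $dr=(\sigma/r)\,d\sigma$ and $\mathbb E\|v_\nu\|^2\le d$:
$$
\mathbb E\int_0^1\|\ddot x\|^{4/3}dt\lesssim\int_\delta^\infty\frac{(1+r)^2}{r^{1/3}}\,\mathbb E\|A_\nu\|^{4/3}\frac{dr}r+d^{2/3}\delta^{8/3}\int_0^\infty\frac{(1+\sigma)^2}{(\sigma^2+\delta^2)^2}\,d\sigma .
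$$
By (4), the first term is at most $Cd\sum_{j\ge0}(2^j\delta)^{-1/3}$. The second is at most $Cd^{2/3}\delta^{-1/3}$. ∎

### B.4 Principle III: proof of Proposition 6

In this proof, $\eta$ denotes any quantity bounded by $C\exp(-ck^{1/3})$. This class is closed under fixed positive powers and under multiplication by polynomials in $k$.

**Choice of the code.** Draw $N=\lceil(1+r_*^{-2})^{k/2}\rceil$ independent points $c_i\sim\mathcal N(0,I_k)$. Since $N^2\le4e^{k/r_*^2}$, Bernstein's inequality and a union bound show that, for a large enough absolute $r_*$,
$$
|c_i\cdot c_j-k\mathbf 1_{i=j}|\le k/100\qquad\text{for all }i,j \tag{13}
$$
with probability tending to one.

Let $X$ be uniform on the code and $Y=X+rZ$. Let $p_r$ be the density of $Y$, and let $w(r)$ be the posterior weight of the true codeword. Write $\varphi_r$ for the density of $\mathcal N(0,r^2I_k)$, and set
$$
q_r=\varphi_{\sqrt{1+r^2}},\qquad \iota_r(x,y)=\log\frac{\varphi_r(y-x)}{q_r(y)} .
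$$
After averaging over the code, $X$ is Gaussian, and
$$
\iota_r(X,Y)=\frac k2\log(1+r^{-2})+\frac12\Big(\frac{\|Y\|^2}{1+r^2}-\|Z\|^2\Big).
$$
Both terms in the last bracket are $\chi^2_k$. Put $r_-=r_*e^{-\kappa}$, $r_0=r_*e^{\kappa/2}$ and $s=ck^{2/3}$ with $c$ small. The $\chi^2$ tail bound gives
$$
\mathbb P(\iota_{r_0}>\log N-s)+\mathbb P(\iota_{r_-}<\log N+s)\le\eta .
$$
We deduce that, in expectation over the code,
$$
\|p_{r_0}-q_{r_0}\|_1\le\eta,\qquad \mathbb E\,w(r_0)\le\eta,\qquad \mathbb E[1-w(r_-)]\le\eta. \tag{14}
$$

- For the first bound, write $p/q=N^{-1}\sum_je^{\iota(c_j,y)}$ and split each summand at $\iota=\log N-s$. The centered upper part contributes at most $2\mathbb P(\iota>\log N-s)$. The average of the lower parts has variance at most $e^{-s}$ for each $y$.
- For the second, use $w=e^{\iota}q/(Np)$ and $\mathbb E[q(Y)/p(Y)]=1$. The event $\iota\le\log N-s$ contributes at most $e^{-s}$.
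- For the third, use $1-w\le e^{-\iota(X,Y)}\sum_{c_j\ne X}e^{\iota(c_j,Y)}$. Given $(X,Y)$, the sum has mean $N-1$. The event $\iota\ge\log N+s$ thus contributes at most $e^{-s}$.

By Markov's inequality, some code satisfies both (13) and (14). Fix it.

**Proof of (6) for $1\le r\le r_-$.** The denoising error increases with the noise level. It equals half the mean squared distance from $X$ to a conditionally independent posterior sample. Hence $\mathbb E\operatorname{tr}K\le4k\,\mathbb E[1-w(r_-)]\le\eta$. Also $\operatorname{tr}K\le2k$ and $\mathbb EV^2\le\mathbb EQ^4\le Ck^4$. By (8) and Cauchy–Schwarz, $\mathbb E\|A\|^2\le\eta$.

**Proof of (6) for $r\ge r_*e^\kappa$.** The field of the Gaussian prior is $A^\circ=ry/(1+r^2)^2$. It satisfies $\mathbb E\|A^\circ(Y)\|^2\le2k/r^4$. We compare $A$ with it.

For a multi-index $|\beta|\le3$, set
$$
f_\beta=(-r)^{|\beta|}\frac{\partial^\beta p_r}{p_r}=\mathbb E[\mathrm{He}_\beta(Z)\mid Y],\qquad f^\circ_\beta=(-r)^{|\beta|}\frac{\partial^\beta q_r}{q_r},
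$$
where $\mathrm{He}_\beta$ is the Hermite polynomial. Each fixed moment of $f_\beta$ under $p_r$ is bounded, by Jensen's inequality. Since $|f_\beta^\circ|\le C(1+\|y\|/r)^3$, each fixed moment of $f^\circ_\beta$ under $p_r$ or $q_r$ is at most polynomial in $k$, uniformly in $r$.

We have $p_r-q_r=(p_{r_0}-q_{r_0})*\varphi_{\sqrt{r^2-r_0^2}}$ and $r^2-r_0^2\ge\kappa r^2/2$. Placing the derivatives on the Gaussian kernel gives
$$
\|p_rf_\beta-q_rf^\circ_\beta\|_1\le C\kappa^{-3/2}\|p_{r_0}-q_{r_0}\|_1\le\eta .
$$
Cauchy–Schwarz gives $\int|p_r-q_r||f_\beta^\circ|\le\eta$. So $\Delta=\sum_\beta|f_\beta-f^\circ_\beta|$ satisfies $\mathbb E\Delta\le\eta$.

Each coordinate of
$$
A=\mathbb E[Z\|Z\|^2\mid Y]-v\,\mathbb E[\|Z\|^2\mid Y]-Kv
$$
is a polynomial of degree at most three in the $f_\beta$, with $O(k)$ terms and bounded coefficients. The same polynomial in the $f^\circ_\beta$ gives $A^\circ$. Thus $\|A-A^\circ\|\le\Delta G$, where every fixed moment of $G$ is at most polynomial in $k$. It follows that
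$$
\mathbb E\|A-A^\circ\|^2\le(\mathbb E\Delta)^{1/2}(\mathbb E\Delta^3G^4)^{1/2}\le\eta .
$$
Separately, $\|\xi\|\le\sqrt{8k}/r$ implies $\mathbb E\|A\|^2\le64k^3/r^4$. Combining the two bounds,
$$
\mathbb E\|A\|^2\le4kr^{-4}+\min\{\eta,\,64k^3r^{-4}\}\le4kr^{-4}+\eta^{1/4}(64k^3)^{3/4}r^{-3}\le Ckr^{-3}.
$$

**Proof of (7).** Suppose that some codeword, say $c_1$, has posterior weight $w_1\in[\frac23,\frac56]$. Let $m=\sum_iw_ic_i$. At the codeword $c_i$, the variables $\xi$ and $Q$ take the values
$$
\xi_i=\frac{m-c_i}r,\qquad Q_i=\frac{\|y-c_i\|^2+\|m-c_i\|^2-\|y-m\|^2}{2r^2}.
$$
The point $c_1$ has the largest weight, so it is nearest to $y$. By (13), $|m\cdot c_i-kw_i|\le k/100$. For $i\ne1$ we obtain
$$
2r^2(Q_i-Q_1)\ge2k(w_1-w_i)-\frac{6k}{100}\ge\frac k2,\qquad (m-c_i)\cdot c_1\ge\frac k2 .
$$
Since $A=\sum_{i\neq1}w_i\xi_i(Q_i-Q_1)$, this gives $A\cdot c_1\ge k^2/(48r^3)$. Hence $\|A\|\ge ck^{3/2}$ when $r\in[r_-,r_0]$.

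Now hold $(X,Z)$ fixed and vary $r$. By (14), with probability at least $1/2$ we have $w(r_-)\ge5/6$, $w(r_0)\le2/3$ and $\|Z\|\le2\sqrt k$. On this event, the formula
$$
\frac1{w(r)}=\sum_j\exp\Big(-\frac{\|X-c_j\|^2}{2r^2}-\frac{(X-c_j)\cdot Z}r\Big)
$$
gives $|w'(r)|\le14k$. So $w(r)\in[\frac23,\frac56]$ on a subset of $[r_-,r_0]$ of length at least $1/(84k)$. Fubini's theorem yields (7). ∎

### B.5 Proof of Theorem 1

For a random density, put $h=1/\rho$. For a random grid, put $h(t)=B(t_{i+1}-t)$ on $[t_i,t_{i+1})$. In both cases,
$$
(\mathbb P\otimes\mathrm{Leb})\{h\le\varepsilon\}\le\varepsilon\qquad\text{for all }\varepsilon>0. \tag{15}
$$
For densities this is Markov's inequality. For grids, each step contributes length at most $\varepsilon/B$. It therefore suffices to prove (1) for $J=\mathbb E\int h\|\ddot x\|\,dt<\infty$ under (15).

Split the integral of $g$ in Proposition 4 according to whether $h\le\varepsilon$. Cauchy–Schwarz gives
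$$
\frac d{12}\le d\sqrt{\frac{270\,\varepsilon}\delta}+\frac{6\sqrt d\,J}\varepsilon .
$$
Choosing $\varepsilon=\delta/(270\cdot24^2)$ yields $J\ge c\delta\sqrt d$.

Split the integral of $\|\ddot x\|$ in the same way. Hölder's inequality and (5) give
$$
\mathcal J_{\rm unif}\le C(\varepsilon/\delta)^{1/4}d^{3/4}+J/\varepsilon .
$$
Choosing $\varepsilon=2J/\mathcal J_{\rm unif}$ yields $J\ge c\delta\mathcal J_{\rm unif}^5/d^3$. The last inequality in (1) holds because the maximum is at least the geometric mean with weights $4/5$ and $1/5$. ∎

### B.6 Proof of Theorem 2

The necessity of (2) follows from Theorem 1 and the ordering of the three risks. We prove sufficiency for $\delta=1$ and rescale at the end.

If $\alpha_{\rm unif}=1/2$, take $\mu=\mathcal N(0,I_d)$. Then $\|\ddot x(t)\|\asymp\|x(0)\|$, so all three risks are of order $\sqrt d$. From now on assume $\alpha_{\rm unif}>1/2$ and that $d$ is large.

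**Step 1: parameters.** Write $D_\bullet=d^{\alpha_\bullet}$, and set
$$
\omega=\frac{D_{\rm on}}{D_{\rm unif}},\qquad L=\Big\lfloor\frac{D_{\rm off}}{D_{\rm on}}\Big\rfloor,\qquad k=\Big\lfloor\frac14\Big(\frac{D_{\rm unif}}\omega\Big)^{2/3}\Big\rfloor,\qquad n=\lfloor k\omega\rfloor .
$$
Condition (2) gives $D_{\rm unif}^5\le d^3D_{\rm on}\le D_{\rm on}^7$. Hence
$$
nk\le\frac1{16}\Big(\frac{D_{\rm unif}^5}{D_{\rm on}}\Big)^{1/3}\le\frac d{16},\qquad k\omega^3\ge\frac18\Big(\frac{D_{\rm on}^7}{D_{\rm unif}^5}\Big)^{1/3}\ge\frac18 .
$$
In particular $\kappa\le2\omega$ and $n\to\infty$. Also $L\le1/\omega\le d^{1/5}$.

**Step 2: one window.** Use the coordinate $\tau=\log(r_*/r)$. For $\ell=1,\dots,L$, define the window $I_\ell=[10(\ell-1)\omega,10\ell\omega)\subset[0,10]$. Given shifts $b_1,\dots,b_n\in[2\omega,8\omega]$, let
$$
\nu_\ell=\bigotimes_{j=1}^n\mathrm{Unif}\big(e^{-b_j-10(\ell-1)\omega}\,\mathcal C\big).
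$$
Write $A_\ell$ for its field, evaluated under its own noisy law. The field of a product is the concatenation of the fields of its factors. It is unchanged when the law, the position and the noise level are scaled together. Thus (6) gives
$$
\mathbb E\|A_\ell\|\le C\sqrt d\,r^{-3/2}\qquad(r\ge1,\ \tau\notin I_\ell). \tag{16}
$$
Hölder's inequality and (4), applied in dimension $nk$, give
$$
\int_{I_\ell}\mathbb E\|A_\ell\|\,d\tau\lesssim\omega^{1/4}(nk)^{3/4}\lesssim D_{\rm unif}. \tag{17}
$$

To choose the shifts, draw them independently and uniformly. For $\tau\in[4\omega,6\omega]$, the variable $\tau-b_j$ has density $1/(6\omega)$ throughout $[-\kappa,\kappa]$. By (7), each factor of $\nu_1$ has field of norm at least $ck^{3/2}$ with probability at least $c/n$. These events are independent, so one of them occurs with probability at least $c$.

Integrate over $\tau$ and fix shifts that do at least as well as the average. Probabilities are at most one, and $k^{3/2}\asymp D_{\rm unif}/\omega$. By scaling, for every $\ell$,
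$$
\mathbb P(\|A_\ell\|\ge cD_{\rm unif}/\omega)\ge c\quad\text{on a subset of }I_\ell\text{ of length at least }c\omega. \tag{18}
$$

**Step 3: mixing the windows.** Draw a label $\Lambda$ uniformly from $\{1,\dots,L\}$. Let $\nu$ be the law of the vector consisting of $\sqrt{d/2}\,e_\Lambda\in\mathbb R^L$, a sample from $\nu_\Lambda$, and $d-L-nk$ zeros. Its support lies in the ball of radius $\sqrt d$. Set $\mu=\nu*\mathcal N(0,I_d)$.

From here on, $A$ and $v$ refer to $\nu$. Let $\pi_\ell$ be the posterior probability of label $\ell$, and let $r_1=\sqrt d/\log d$. Write $\zeta$ for any quantity that decays faster than every power of $d$, uniformly over $1\le r\le r_1$.

Let $p^{(\ell)}$ be the noisy density of component $\ell$. Distinct labels are at distance $\sqrt d$, so $\int\sqrt{p^{(\ell)}p^{(\ell')}}\le e^{-d/(8r^2)}$. The mixture density is at least $2\sqrt{p^{(\ell)}p^{(\ell')}}/L$. Therefore
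$$
\mathbb E[1-\pi_\Lambda]=\sum_\ell\mathbb E[\pi_\ell(1-\pi_\ell)]\le Le^{-d/(8r^2)}\le\zeta. \tag{19}
$$

For three independent posterior samples,
$$
A=r^{-3}\,\mathbb E\big[(X'-X)\,\big((y-X)\cdot(X''-X)\big)\big].
$$
The full posterior and the posterior within component $\Lambda$ differ by $1-\pi_\Lambda$ in total variation. Coordinates that are constant within a component do not affect its field. Hence $\|A-A_\Lambda\|\le C(1-\pi_\Lambda)\,d\,(\|Z\|+\sqrt d)$, and (19) gives
$$
\mathbb E\|A-A_\Lambda\|\le\zeta. \tag{20}
$$

**Step 4: the acceleration.** With $\delta=1$, equations (3) and (11) give $\|\ddot x\|\asymp\|\sigma^2A+v\|$. Partition the time interval into $T_0=\{r>r_1\}$, the windows $T_\ell=\{\tau\in I_\ell\}$, and the remainder $T_*$. Then $|T_0|\le1/r_1$. On the windows $r\in[2,r_*]$, so $\sigma\asymp1$, $|dt|\asymp|d\tau|$ and $|T_\ell|\asymp\omega$. We claim
$$
\int_{T_*}\bar a\lesssim\sqrt d,\qquad \int_{T_0}\bar a\lesssim\sqrt{d\log d},\qquad \int_{T_\ell}\bar a\lesssim\frac{D_{\rm unif}}L. \tag{21}
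$$

- On $T_*$, bounds (16) and (20), with $\mathbb E\|v\|\le\sqrt d$, give $\bar a\lesssim\sqrt{dr}\le\sqrt{d/t}$.
- On $T_0$, (4) bounds the integral by a multiple of $\sqrt d+\sum_{s}s\,(d/s^2)^{3/4}$, summed over $s=2^jr_1$ with $j\ge0$. This is $O(d^{3/4}r_1^{-1/2})$.
- On $T_\ell$, bounds (16), (17) and (20) give $O(D_{\rm unif}/L+\omega\sqrt d)$, and $\omega\le1/L$.

Since $\alpha_{\rm unif}>1/2$, high moments of $\|Z\|$ give $\mathbb P(\|v\|\ge cD_{\rm unif}/\omega)\le\zeta$ for any fixed $c>0$. By (18) and (20), for each $\ell$,
$$
\mathbb P\big(\|\ddot x(t)\|\ge cD_{\rm unif}/\omega\big)\ge c/L\quad\text{on a subset of }T_\ell\text{ of length at least }c\omega. \tag{22}
$$

**Step 5: all bounds but one.** Summing (22) over the $L$ windows gives
$$
\int\bar a\gtrsim D_{\rm unif},\qquad \int\sqrt{\bar a}\gtrsim\sqrt{L\omega D_{\rm unif}}\asymp\sqrt{D_{\rm off}},\qquad \mathbb E\int\|\ddot x\|^{1/2}\gtrsim\sqrt{\omega D_{\rm unif}}=\sqrt{D_{\rm on}} .
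$$
These are the three lower bounds, using Jensen's inequality for the last.

Summing (21) gives $\mathcal J_{\rm unif}\lesssim D_{\rm unif}$. Applying $\int_T\sqrt{\bar a}\le(|T|\int_T\bar a)^{1/2}$ to each piece gives
$$
\sqrt{\mathcal J_{\rm off}}\lesssim d^{1/4}+(\log d)^{3/4}+\sqrt{L\omega D_{\rm unif}}\lesssim\sqrt{D_{\rm off}} .
$$

**Step 6: the per-trajectory schedule.** Let $\hat\ell$ maximize $\pi_\ell$ at the state of the trajectory when $\tau=0$. Along the trajectory, put
$$
\Gamma=1-\pi_{\hat\ell}\big|_{\tau=0}+\sum_\ell\int_0^{10}\Big|\frac{d\pi_\ell}{d\tau}\Big|\,d\tau .
$$
By (9), $|d\pi_\ell/d\tau|\le\sqrt{\pi_\ell(1-\pi_\ell)V}$. Also $1-\max_\ell\pi_\ell\le\sum_\ell\pi_\ell(1-\pi_\ell)$ and $\mathbb EV\le Cd^2$. So (19) gives $\mathbb E\Gamma\le\zeta$.

On the event $\Gamma\le1/2$, every $\ell\ne\hat\ell$ has $1-\pi_\ell\ge1/2$ throughout $0\le\tau\le10$. For $\tau\in I_\ell$, bounds (16) and (20) give
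$$
\mathbb E[(1-\pi_\ell)\|A\|]=\mathbb E[\mathbf 1_{\Lambda\ne\ell}\|A\|]\lesssim\sqrt d .
$$
The event $\Gamma>1/2$ has probability at most $\zeta$. By Hölder's inequality and (5), it contributes at most $\zeta$ to $\mathbb E\int\|\ddot x\|$. Consequently
$$
\mathbb E\sum_{1\le\ell\le L,\ \ell\ne\hat\ell}\ \int_{T_\ell}\|\ddot x\|\,dt\lesssim\sqrt d. \tag{23}
$$
Take
$$
\rho=\frac13\Big(1+\frac{\mathbf 1_{T_0}}{|T_0|}+\frac{\mathbf 1_{T_{\hat\ell}}}{|T_{\hat\ell}|}\Big).
$$
By (21) and (23), its risk is $O(\sqrt d+|T_0|\sqrt{d\log d}+\omega D_{\rm unif})=O(D_{\rm on})$. This proves (a) for $\delta=1$.

**Step 7: rescaling.** If $X\sim\mu\in\mathcal P(d,1)$, the law of $\delta X$ lies in $\mathcal P(d,\delta)$. Its rescaled trajectories are $\delta\,y(\sigma/\delta)$. Put $s=\sigma/\delta$. By (3), the new flow $x_\delta$ satisfies
$$
\|\ddot x_\delta\|\,|dt|=(1+\delta s)\,\|y''(s)\|\,ds,\qquad \|\ddot x_\delta\|^{1/2}|dt|=\Big(\frac{\delta\,\|y''(s)\|}{1+\delta s}\Big)^{1/2}ds. \tag{24}
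$$
For fixed $\delta$, each risk changes by a bounded factor. This completes (a).

For (b), take $\alpha_{\rm on}=\alpha_{\rm off}=1/2$ and $\alpha_{\rm unif}=7/10$. Then $L=1$, so (16) applies to $A$ itself for all $r\ge1$. Outside the window, (11) gives $\mathbb E\|y''(s)\|\lesssim\sqrt d\,(1+s)^{-5/2}$. The window has length of order $d^{-1/5}$. By (21) and (22), the integral of $\mathbb E\|y''\|$ over it is of order $d^{7/10}$. Hence (24) gives, uniformly in $\delta$,
$$
\mathcal J_{\rm unif}\gtrsim d^{7/10},\qquad \sqrt{\mathcal J_{\rm off}}\le\sqrt\delta\int_0^\infty\big(\mathbb E\|y''(s)\|\big)^{1/2}ds\lesssim\sqrt\delta\,d^{1/4}.\qquad∎
$$

**Remark (one decision, at any budget).** The schedule in Step 6 makes a single choice among $L$ fixed densities, using only the current state of the exact trajectory. Its advantage also holds at finite budgets. Take $\delta=1$ and the exponents in the last row of the table. By (22), $\bar a\gtrsim d^{7/10}$ on a set of constant length. By (15), every deterministic $B$-step grid then has $\mathcal R\gtrsim d^{7/10}/B$. For $B\ge6$, overlay uniform grids of $\lfloor B/3\rfloor-1$ steps on $[0,1]$, $T_0$ and $T_{\hat\ell}$. This uses at most $B$ steps, and (21) and (23) give $\mathcal R\lesssim\sqrt d/B$.
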